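\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\title{Hard satisfiable instances for restart-free DPLL-type algorithms with polynomial-time clause learning, unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\n}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\section{Introduction}
Most complete algorithms for satisfiability descend from the procedure of Davis, Putnam, Logemann and Loveland \cite{DP,DLL}. A DPLL-type algorithm alternates between drawing conclusions from the formula and choosing a literal to try, and it takes a choice back when it meets a contradiction. Modern versions also remember things. They learn clauses, use them to learn further clauses, and let the whole history of the search influence the next choice.

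A lower bound on satisfiable formulas has two parts: the algorithm must make a wrong choice, and it must need a long time to find this out. The first part is usually obtained by restricting the heuristic. Nikolenko \cite{Nik} constructed satisfiable formulas that lead the GUC and Randomized GUC algorithms into a hard unsatisfiable subformula. He asked for linear-size examples for the latter algorithm, and for bounds that survive stronger transformation rules. Alekhnovich, Hirsch and Itsykson \cite{AHI} treated myopic algorithms, which read a small part of the formula, and drunk algorithms, which choose values at random. Later bounds concern myopic algorithms that may cut branches \cite{IS}, simple heuristics on random formulas \cite{AM}, drunk algorithms that split on parities \cite{IK} or learn clauses \cite{Li}, and heuristics with very small memory \cite{Gae}. The second part comes from lower bounds for resolution or for another specific proof system, and so it depends on what the algorithm can infer. For example, the linear systems used against myopic algorithms are solved at once by Gaussian elimination.

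Without such restrictions an assumption is needed, because if $\mathrm P=\NP$ there is a heuristic that never errs. The usual assumptions, however, say only that SAT is not polynomially easy. As far as is known, they are compatible with a quasipolynomial algorithm.

In this paper we show that assumptions of this kind already give exponential bounds. We allow any randomized heuristic with any amount of memory, and any sound method of inferring clauses over the input variables from the input and the previously learned clauses. The time between consecutive moves is polynomial, and there are no restarts. For every $\eps>0$ there is a constant $k$ for which we prove the following about formulas in $k$-CNF with $N$ variables and $O(N)$ clauses.
\begin{itemize}
\item If $\NP\not\subseteq\coNP/\poly$, there is one sequence of distributions on \emph{satisfiable} formulas on which every such algorithm makes at least $(3/2-\eps)^N$ choices with probability at least $1-\eps$ (Theorem~\ref{sat}). The assumption holds unless the polynomial hierarchy collapses \cite{Yap}.
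\item If $\NP\ne\coNP$, there is one sequence of \emph{unsatisfiable} formulas whose refutations need $(3/2-\eps)^N$ clauses for every sound inference rule that has polynomially many premises, is checkable in polynomial time and introduces no new variables (Theorem~\ref{unsat}). This bound also applies to algorithms with restarts, and its assumption is necessary.
\end{itemize}
The base $3/2$ is the one that Beck and Impagliazzo \cite{BI} obtained for ordinary resolution. Unlimited restarts cannot be admitted in the first result without proving an exponential lower bound for $k$-SAT itself; see Section~6.

Paturi and Pudl\'ak \cite{PP} and Drucker \cite{Dru} also derived strong bounds from weaker assumptions (see also \cite{DNS}). They bound the success probability of a single polynomial-time run, whereas our algorithms accumulate knowledge over exponentially many steps. Unconditional bounds are known for semantic derivations with two premises per step \cite{Kra}. In our derivations one step may use the entire formula together with polynomially many learned clauses. These clauses may have taken exponential time to derive, so a polynomial-time reduction cannot verify them by checking their derivations. Lemma~\ref{key}, the main step of the proof, overcomes this difficulty.

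Section 2 defines the algorithms and Section 3 constructs the formulas. Sections 4 and 5 prove the two lower bounds, and Section 6 lists what remains open.

\section{Preliminaries}
A \emph{clause} and an \emph{assignment} are both sets of literals without complementary pairs, read as a disjunction and as a conjunction respectively. For a set $I$ of literals, $\n I$ is the set of their negations. An assignment $\tau$ \emph{satisfies} a clause $C$ if $\tau\cap C\ne\emptyset$, and \emph{falsifies} it if $\n C\subseteq\tau$. A formula in $k$-CNF is a set of clauses with at most $k$ literals each. We write $F[\tau]$ for the result of substituting $\tau$ into $F$, and $|F|$ for the length of $F$ in bits.

An \emph{inference rule} consists of a polynomial $p$ and a polynomial-time verifier. The verifier receives clauses $D_1,\ldots,D_t$ (the premises), a clause $C$ and a string $z$. We require only soundness: if it accepts, then $D_1\wedge\dots\wedge D_t$ implies $C$. A \emph{derivation} from $F$ is a sequence of clauses over the variables of $F$. Each of them either belongs to $F$, or is accepted by the verifier with at most $p(|F|)$ earlier clauses as premises and some $z$ of length at most $p(|F|)$. The \emph{length} of a derivation is its number of clauses, and a \emph{refutation} is a derivation containing the empty clause. Thus one inference may be a resolution step, a run of Gaussian elimination or linear programming, or a whole polynomial-size Extended Frege proof.

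\begin{figure}
\fbox{\parbox{12cm}{
{\bf One step of a DPLL-type algorithm with learning}\\
{\bf Data:} the input $F$; a list $\rho$ of chosen literals and a derivation from $F$, both initially empty; any other memory.\\
{\bf Method:} Compute for time polynomial in $|F|$, possibly using random bits and extending the derivation. Then make one of the following moves.
\begin{enumerate}
\item \emph{Choice.} Append to $\rho$ a literal of a variable of $F$ that does not occur in $\rho$.
\item \emph{Backjump.} Replace $\rho$ by a proper prefix $\rho'$. This is allowed only if some derived clause has at most one literal outside $\n{\rho'}$.
\item Answer ``Unsatisfiable''. This is allowed only if the empty clause has been derived.
\item Answer ``Satisfiable''. This is allowed only if $F[\rho]$ is satisfiable.
\end{enumerate}
}}
\caption{The class of algorithms}\label{alg}
\end{figure}

A \emph{DPLL-type algorithm with learning} has a fixed inference rule and, on every input, proceeds in steps as shown on Fig.~\ref{alg}. We measure its running time by the number of choices.

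The list $\rho$ holds free choices only. A forced literal $l$ is recorded by deriving the clause $\n\rho\cup\{l\}$. Chronological backtracking is a backjump, since refuting the last choice $l$ after the prefix $\rho'$ gives the clause $\n{\rho'}\cup\{\n l\}$. So is the jump to the assertion level in conflict-driven clause learning: it suffices to resolve the asserting clause with the reasons of the forced literals. Restarts during the first polynomially many steps are also covered, because the algorithm can simulate these steps before its first move and then repeat the surviving choices.

The model includes the unit clause, subsumption, pure literal and black-and-white literals rules, and elimination of a variable by resolution. Each of them only adds resolvents and deletes clauses, and its result is equivalent to the old formula with some variables existentially quantified. Hence an empty current formula means that $F[\rho]$ is satisfiable. The model does not include new variables or the addition of clauses that are not implied, as in symmetry breaking. Clauses may be forgotten at will, but the condition on move 4 always refers to the input formula.

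\section{Construction of the formulas}
We start with a constraint graph given by the PCP theorem and excuse a small fraction of its vertices from their constraints. The number of excused vertices is limited by a pigeonhole principle on an expander, as in \cite{BW}. The value of each vertex is then split into additive shares, a standard defence against probing \cite{ISW}, and the shares are encoded by sums of bits, as in \cite{BI}. Finally, we combine several such systems in such a way that every literal rules out some of them. This last device takes the place of the clauses that mislead the heuristic in \cite{Nik}.

We quote three known results. A \emph{constraint graph} over an alphabet $\Sigma$ is a graph, possibly with loops and multiple edges, in which every edge has a set of permitted pairs of labels from $\Sigma$.

\begin{thm}[PCP theorem \cite{ALMSS}, in the form of \cite{Din}]\label{pcp}
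There are constants $\Delta$ and $\gamma_0>0$, a finite alphabet $\Sigma$, and a polynomial-time algorithm that maps a Boolean formula $\varphi$ to a $\Delta$-regular constraint graph over $\Sigma$ with the following property. If $\varphi$ is satisfiable, some labelling violates no edge. Otherwise every labelling violates at least a fraction $\gamma_0$ of the edges.
\end{thm}

In the second case, a partial labelling that violates no edge leaves at least a fraction $\gamma_0/2$ of the vertices unlabelled. Given any $n$ at least as large as the number of vertices, take as many disjoint copies of the graph as fit into $n$ vertices, and add isolated vertices. The copies cover at least $n/2$ vertices. So we get a graph on exactly $n$ vertices in which, for unsatisfiable $\varphi$, at least $\gamma n$ vertices must stay unlabelled, where $\gamma=\gamma_0/4$.

In the next two statements $n$ is a sufficiently large power of $4$, and the graphs can be constructed in time $\poly(n)$.

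\begin{thm}[lossless expanders \cite{CRVW}]\label{holes}
For every $\gamma>0$ there are constants $d\ge4$ and $\alpha>0$ and bipartite graphs with $n$ left vertices of degree $d$ and at most $\gamma n/4$ right vertices, in which every set $T$ of at most $\alpha n$ left vertices has a neighbourhood $\Gamma(T)$ of size at least $\frac34d|T|$.
\end{thm}

We call the right vertices \emph{holes}. Split every hole into the least possible number of holes of degree at most $\lceil4d/\gamma\rceil$. This preserves the expansion and adds at most $\gamma n/4$ holes. From now on the holes have bounded degree and there are fewer than $\gamma n$ of them.

\begin{thm}[expander mixing, see \cite{HLW}]\label{mix}
For every $\eta>0$ there are a constant $g$ and $g$-regular bipartite multigraphs with $n$ vertices on each side, in which any two sets of at least $\eta n$ vertices on opposite sides are joined by an edge.
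\end{thm}

\paragraph{Constants.} Fix $0<\eps<1/2$, and let $h$ be the binary entropy function. Choose $0<\delta<\min\{\eps/2,1/6\}$ so small that
$$\beta:=(3/2)^{1-4\delta}\,2^{-h(3\delta)}>3/2-\eps .$$
Choose a positive rational $\eta\le\min\{\delta,\alpha/(6(\Delta+1))\}$ and take $g$ from Theorem~\ref{mix}. Put $q=|\Sigma|+d$ and $r=q^g-1$. Choose a power of two $M\ge1/\delta$, then an integer $R$ with $(1-\frac1{2M})^R\le\delta$, and then a multiple $\ell$ of $M$ with
$$r+1\le\delta\ell,\qquad RM\le\delta\ell .$$
Finally, put $s=(\ell/M)\log_2(2M)$ and $\Omega=\{0,1\}^s$. The elements of $\Omega$ are called \emph{modes}. All these constants depend only on $\eps$.

\paragraph{The data.} The formula $F$ is built from a Boolean formula $\psi$ and Boolean formulas $\chi_\sigma$, $\sigma\in\Omega$, each of length $m$. (A string that encodes no formula counts as an unsatisfiable one.) Let $n=\poly(m)$ be a large enough power of $4$, determined by $m$, with $n\ge m$. For each $\sigma$, apply Theorem~\ref{pcp} to $\chi_\sigma\vee\psi$ and pad the result to a constraint graph $G_\sigma$ on a common set $V$ of $n$ vertices. The set $V$ also serves as the left side of the graphs in Theorems~\ref{holes} and~\ref{mix}.

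Identify the disjoint union $\Sigma\cup\{1,\ldots,d\}$ with $\mathbb Z_q$. A \emph{marking} of a set $K\subseteq V$ is a map $y:K\to\mathbb Z_q$. A vertex $v$ with $y(v)\in\Sigma$ is \emph{labelled}, and a vertex with $y(v)=i\in\{1,\ldots,d\}$ \emph{occupies} the hole at the end of its $i$-th edge. A marking is \emph{legal} for $\sigma$ if no two vertices occupy the same hole and no edge of $G_\sigma$ with labelled ends is violated.

\paragraph{Variables.} There are $N=(n+s)\ell$ variables, divided into $n$ \emph{main blocks} and $s$ \emph{mode blocks} of $\ell$ variables each. The parities of the mode blocks form the mode of an assignment.

The main blocks are the right vertices of the graph in Theorem~\ref{mix}. The \emph{symbol} of a main block is its number of ones modulo $q^g$, which we identify with an element of $\mathbb Z_q^g$ by a fixed bijection. The $g$ coordinates of the symbol are called \emph{shares} and are placed on the $g$ edges at this block. The \emph{value} of $v\in V$ is the sum in $\mathbb Z_q$ of the shares on the edges at $v$. Every share contributes to exactly one value. Also, since $r+1=q^g$,
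\begin{equation}\label{onto}
\text{a block with at least $r$ unassigned variables can be given any symbol.}
\end{equation}

Divide the positions $1,\ldots,\ell$ into $\ell/M$ \emph{rows} of $M$ positions. We read a mode as a list that specifies, for each row, one position in this row and one truth value. The mode \emph{freezes} the literals that give the specified values to the variables at the specified positions, in all $n+s$ blocks. It freezes $\ell/M\le\delta\ell$ literals in each block, and each literal is frozen by a fraction $\frac1{2M}$ of the modes.

\paragraph{Clauses.} The formula $F$ expresses the following constraints.
\begin{enumerate}
\item For each variable $x$: if the mode freezes $x$ or $\n x$, then this literal is true.
\item For all distinct $u,v\in V$ adjacent to a common hole: the values of $u$ and $v$ do not make them occupy the same hole.
\item For each $\sigma$ and each edge $uv$ of $G_\sigma$: if the mode is $\sigma$ and the values of $u$ and $v$ are labels, then they form a permitted pair.
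\end{enumerate}
The scope of a constraint consists of all mode blocks together with $x$ in the first case, and together with all blocks adjacent to $u$ or $v$ in the other cases. For every assignment $\tau$ of the whole scope that violates the constraint, $F$ contains the clause $\n\tau$. Thus $F$ is in $k$-CNF for $k=(s+2g)\ell$, it has at most $aN$ clauses for a constant $a$ depending only on $\eps$, and it can be constructed in time $\poly(m)$.

\begin{lem}\label{modes}
$F$ has a satisfying assignment with mode $\sigma$ if and only if $\chi_\sigma\vee\psi$ is satisfiable.
\end{lem}
\begin{proof}
The values of such an assignment form a legal marking of $V$. There are fewer than $\gamma n$ holes, so fewer than $\gamma n$ vertices are unlabelled, and $\chi_\sigma\vee\psi$ is satisfiable. Conversely, take a labelling that violates no edge of $G_\sigma$, and choose shares that add up to the labels. Set the literals frozen by $\sigma$. More than $r$ variables of each block are still unassigned, so we can give the main blocks the required symbols and the mode blocks the required parities.
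\end{proof}

We shall need to find holes for vertices without knowing which vertices come next. For this we use a familiar closure argument (cf.\ \cite{ALM}). Call $K\subseteq V$ \emph{closed} if every vertex outside $K$ is adjacent to at most $d/2$ holes of $\Gamma(K)$.

\begin{lem}\label{closure}
{\rm(a)} Every $S\subseteq V$ has a least closed superset $\cl(S)$. If $|S|\le\alpha n/3$, then $|\cl(S)|\le2|S|$.

{\rm(b)} If $K$ is closed, $T\cap K=\emptyset$ and $|T|\le\alpha n$, then the vertices of $T$ can be matched to distinct adjacent holes outside $\Gamma(K)$.

The closure and the matching can be found in polynomial time.
\end{lem}
\begin{proof}
(a) Starting from $S$, keep adding a vertex that has more than $d/2$ adjacent holes in the neighbourhood of the current set. Every added vertex belongs to every closed superset of $S$, and the final set is closed. The empty set is closed, so let $1\le|S|\le\alpha n/3$. Each added vertex brings fewer than $d/2$ new holes. If the set ever reached size $2|S|+1\le\alpha n$, expansion would give
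$\frac34d(2|S|+1)\le d|S|+\frac d2(|S|+1)$, which is false.

(b) For $T'\subseteq T$ we have $|\Gamma(T')\setminus\Gamma(K)|\ge\frac34d|T'|-\frac d2|T'|\ge|T'|$. Apply Hall's theorem.
\end{proof}

\section{Hard unsatisfiable formulas}
We prove a bound on derivations that does not depend on whether $F$ is satisfiable, so that it can be used again in the next section.

Fix a mode $\sigma$; legality will refer to this mode. With respect to an assignment $\tau$, a main block is \emph{complete} if all its variables are assigned, and \emph{open} if more than $r$ of them are unassigned. A vertex is \emph{exposed} if all blocks adjacent to it are complete, in which case $\tau$ determines its value. Let $S(\tau)$ be the set of exposed vertices. A pair $(\tau,y)$ is a \emph{state} if
\begin{enumerate}
\item $\tau$ assigns all variables of the mode blocks, has mode $\sigma$, and contains all literals frozen by $\sigma$;
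\item every main block is complete or open, and at least $\eta n$ blocks are open;
\item $y$ is a legal marking of $\cl(S(\tau))$ that agrees on $S(\tau)$ with the values determined by $\tau$.
\end{enumerate}
No edge joins an exposed vertex to an open block. Hence condition 2 and Theorem~\ref{mix} imply $|S(\tau)|<\eta n$, and then $|\cl(S(\tau))|\le2\eta n$ by Lemma~\ref{closure}.

We say that a state falsifies a clause if $\tau$ does. \emph{No state falsifies a clause of $F$.} Indeed, $\tau$ would have to assign the whole scope of a constraint and violate it. Condition 1 excludes this for the first kind of constraint. For the other two kinds both vertices would be exposed, and condition 3 excludes it.

The next lemma lets us pass from a state that falsifies the conclusion of an inference to one that falsifies a premise. Premises spread over many open blocks can be satisfied at random, and all the others can be examined exhaustively. It therefore does not matter how the premises were obtained.

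\begin{lem}\label{key}
For every polynomial $p$ there is a polynomial-time procedure with the following property for all sufficiently large $m$. It receives the data defining $F$, a mode $\sigma$, a state $(\tau,y)$ with at least $2\eta n$ open blocks, and clauses $D_1,\ldots,D_t$, where $t\le p(|F|)$. It either returns a state $(\tau',y')$ with $\tau'\supseteq\tau$ that falsifies some $D_i$, or fails. If it fails and $\chi_\sigma\vee\psi$ is satisfiable, then some total assignment extending $\tau$ satisfies all of $D_1,\ldots,D_t$.
\end{lem}
\begin{proof}
Let $K=\cl(S(\tau))$. The set consisting of $K$ and its neighbours in $G_\sigma$ has at most $2(\Delta+1)\eta n\le\alpha n/3$ elements. Its closure $K^*$ therefore has at most $\alpha n$ elements. By Lemma~\ref{closure}(b), extend $y$ to a legal marking $y^*$ of $K^*$ in which all new vertices occupy holes. The labelled vertices of $y^*$ lie in $K$, so
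\begin{equation}\label{seal}
\text{no edge of $G_\sigma$ joins a labelled vertex of $y^*$ to $V\setminus K^*$.}
\end{equation}

Put $W=\lceil2^\ell\ln(2p(|F|))\rceil=O(\log N)$. We take $m$ so large that $W\le\eta n$. Discard the clauses satisfied by $\tau$. For each remaining $D_i$, let $J_i$ be the set of open blocks that contain an unassigned variable of $D_i$. Call $D_i$ \emph{narrow} if $|J_i|\le W$, and \emph{wide} otherwise.

For each narrow $D_i$, the procedure tries all extensions $\tau'$ of $\tau$ obtained by completing the blocks of $J_i$. There are at most $2^{\ell W}=\poly(N)$ of them. It looks for one such that
\begin{itemize}
\item[(i)] $\tau'$ falsifies $D_i$;
\item[(ii)] the values on $S(\tau')\cap K^*$ agree with $y^*$;
\item[(iii)] the values on $S(\tau')\setminus K^*$ are labels and violate no edge of $G_\sigma$ inside this set.
\end{itemize}
It fails if there is no such extension for any narrow clause.

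Suppose that $\tau'$ is found. It has at least $2\eta n-W\ge\eta n$ open blocks, so it satisfies conditions 1 and 2 for a state. By (\ref{seal}), (ii) and (iii), $y^*$ together with the values on $S(\tau')$ is a legal marking of $K^*\cup S(\tau')$, and all holes it uses lie in $\Gamma(K^*)$. At most $2\eta n\le\alpha n$ vertices of $\cl(S(\tau'))$ are still unmarked. By Lemma~\ref{closure}(b) they can be given distinct holes outside $\Gamma(K^*)$. Restricting the result to $\cl(S(\tau'))$ gives the required $y'$.

Now suppose that the procedure fails and $\chi_\sigma\vee\psi$ is satisfiable. Extend $y^*$ to $V$ by using, outside $K^*$, a labelling that violates no edge of $G_\sigma$. The exposed vertices already have the values prescribed by this marking, and every other vertex has a share in an open block. So we can fix symbols for the open blocks that give every vertex its prescribed value. Complete the open blocks independently, each uniformly among the completions that have the fixed symbol. Denote the resulting total assignment by $\xi$.

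If $\xi$ falsified a narrow clause $D_i$, then $\tau$ together with the part of $\xi$ on $J_i$ would satisfy (i)--(iii). Hence $\xi$ always satisfies the narrow clauses.

Consider a literal of an unassigned variable in an open block. After we make it true, at least $r$ variables of the block remain unassigned. By (\ref{onto}), some completion with the fixed symbol contains this literal, so $\xi$ contains it with probability at least $2^{-\ell}$. By independence of the blocks, a wide clause is falsified with probability at most $(1-2^{-\ell})^W\le1/(2p(|F|))$. Thus $\xi$ satisfies all the clauses with probability at least $1/2$.
\end{proof}

Fix an inference rule. Let $U$ be the set of formulas $\psi$, of length $m$ large enough for Lemma~\ref{key}, for which there exist
\begin{itemize}
\item formulas $(\chi_\sigma)_{\sigma\in\Omega}$ of length $m$, which together with $\psi$ define $F$;
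\item an inference of a clause $C$ from clauses $D_1,\ldots,D_t$, all over the variables of $F$, accepted by the verifier with a string $z$, where $t,|z|\le p(|F|)$;
\item a mode, and a state for this mode that has at least $2\eta n$ open blocks and falsifies $C$,
\end{itemize}
such that the procedure of Lemma~\ref{key} fails. All this can be guessed and checked in time $\poly(m)$, so $U\in\NP$. Moreover, \emph{every formula in $U$ is unsatisfiable}. Otherwise Lemma~\ref{key} would give an assignment that satisfies the premises and falsifies $C$, contrary to soundness.

For an assignment $\rho$, let $\Omega(\rho)$ be the set of modes that freeze no literal of $\n\rho$. We say that $\rho$ \emph{touches} a row if it assigns a variable, in any block, whose position is in this row. A clause $C$ is \emph{light} if $\n C$ touches at most $R$ rows and $\Omega(\n C)\ne\emptyset$. The empty clause is light.

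The next proof combines Lemma~\ref{key} with the width game of \cite{AD} and a random restriction, in the manner of \cite{BI}.

\begin{lem}\label{long}
Let $m$ be sufficiently large and let $\psi\notin U$. Then, for any formulas $\chi_\sigma$, every derivation from $F$ that contains a light clause has length at least $\beta^N$.
\end{lem}
\begin{proof}
Let $C$ be the light clause, and fix $\sigma\in\Omega(\n C)$. The union of $\n C$ and the literals frozen by $\sigma$ is an assignment. It sets at most $RM+\ell/M\le2\delta\ell$ variables in each block. Complete the mode blocks so that the mode is $\sigma$. In each main block, reserve $r+1\le\delta\ell$ unassigned variables, which will stay unassigned. The number $N'$ of other unassigned variables is at least $(1-3\delta)\ell n\ge(1-4\delta)N$. Independently, set each of them to true, set it to false, or leave it unassigned, with probability $1/3$ each. Denote the whole resulting assignment by $\tau_0$.

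A main block is \emph{heavy} for a clause $D$ if at most $r$ of its variables are both unassigned by $\tau_0$ and absent from $D$. Call $D$ \emph{fat} if $\tau_0$ does not satisfy it and fewer than $2\eta n$ main blocks are not heavy for it.

Fix $D$. Call one of the $N'$ randomly treated variables \emph{exceptional} if it occurs in $D$ and is set so as to satisfy $D$, or if it does not occur in $D$ and is left unassigned. These events are independent and have probability $1/3$ each. If $D$ is fat, there are at most $rn+2\eta\ell n\le3\delta N$ exceptional variables. Therefore
$$P(D\text{ is fat})\le\sum_{i\le3\delta N}\binom{N'}{i}\Bigl(\frac13\Bigr)^i\Bigl(\frac23\Bigr)^{N'-i}\le\Bigl(\frac23\Bigr)^{(1-4\delta)N}2^{h(3\delta)N}=\beta^{-N}.$$
Suppose that the derivation has fewer than $\beta^N$ clauses. Then we can fix $\tau_0$ so that none of them is fat.

We now walk backwards through the derivation. We maintain a state $(\tau,y)$, with $\tau\supseteq\tau_0$ and at least $2\eta n$ open blocks, that falsifies the current clause. At the start the clause is $C$, the assignment is $\tau_0$, all main blocks are open, and the marking is empty.

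The current clause does not belong to $F$, so it was inferred from earlier clauses. Since $\psi\notin U$, the procedure of Lemma~\ref{key} returns a state $(\tau',y')$ with $\tau'\supseteq\tau_0$ that falsifies a premise $D$. In particular, $\tau_0$ does not satisfy $D$. As $D$ is not fat, at least $2\eta n$ main blocks are not heavy for it. A heavy block has at most $r$ variables unassigned by $\tau'$, so it is complete in $\tau'$.

Let $\tau''\subseteq\tau'$ consist of $\tau_0$, $\n D$, and the part of $\tau'$ on the heavy blocks. In $\tau''$ the heavy blocks are complete and the other main blocks are open. We have $\cl(S(\tau''))\subseteq\cl(S(\tau'))$, so restricting $y'$ gives a state. It has at least $2\eta n$ open blocks and falsifies $D$, which becomes the current clause.

The walk can thus always move to an earlier clause, which is impossible.
\end{proof}

There are countably many inference rules. Let $U_1,U_2,\ldots$ be their sets. Each union $U_1\cup\dots\cup U_i$ is in $\NP$ and consists of unsatisfiable formulas. If $\NP\ne\coNP$, it misses infinitely many unsatisfiable formulas. Choose such a formula $\psi_i$ for every $i$, with increasing lengths, and build $F_i$ from $\psi=\psi_i$ and $\chi_\sigma=\psi_i$ for all $\sigma$. It is unsatisfiable by Lemma~\ref{modes}, and for each rule Lemma~\ref{long} applies to all but finitely many $F_i$. We have obtained our first bound.

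\begin{thm}\label{unsat}
Assume that $\NP\ne\coNP$. For every $0<\eps<1/2$ there are constants $k,a$ and unsatisfiable formulas $F_1,F_2,\ldots$ in $k$-CNF, where $F_i$ has $N_i\to\infty$ variables and at most $aN_i$ clauses, with the following property. For every inference rule in the sense of Section~2 and all sufficiently large $i$, every refutation of $F_i$ has length at least $(3/2-\eps)^{N_i}$.
\end{thm}

The conclusion is in fact equivalent to $\NP\ne\coNP$. If $\NP=\coNP$, logical implication itself has a polynomial-time verifier, and every unsatisfiable formula is refuted by one inference.

\section{Hard satisfiable formulas}
We now make exactly one of the formulas $\chi_\sigma$ satisfiable. The choices of an algorithm gradually exclude modes. We shall see that it cannot take a choice back before most modes are excluded. By then it has had only polynomial time, and so it has probably excluded the right one.

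\begin{lem}\label{light}
If $|\Omega(\rho)|>\delta|\Omega|$, then $\rho$ is not a total assignment, and every clause with at most one literal outside $\n\rho$ is light.
\end{lem}
\begin{proof}
In each row that it touches, $\rho$ excludes at least one of the $2M$ options of a mode. If it touches $j$ rows, then $|\Omega(\rho)|\le(1-\frac1{2M})^j|\Omega|$. Hence $j<R$. A total assignment touches all $\ell/M\ge R$ rows. One additional literal touches at most one more row and excludes at most $|\Omega|/(2M)<\delta|\Omega|$ more modes.
\end{proof}

To hide the right mode we use the minimax argument of Lipton and Young \cite{LY}.

\begin{lem}\label{minimax}
Let $i\ge1$ and let $m$ be sufficiently large. Suppose that no circuit of size $m^{i+4}$ decides the satisfiability of formulas of length $m$. Then there are distributions $\mathcal D^+$ on satisfiable and $\mathcal D^-$ on unsatisfiable formulas of length $m$ such that every circuit $B$ of size at most $m^i$ satisfies
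$$P_{\chi\sim\mathcal D^+}(B(\chi)=1)\le P_{\chi\sim\mathcal D^-}(B(\chi)=1)+1/m .$$
\end{lem}
\begin{proof}
Consider the zero-sum game in which one player picks a satisfiable $\chi^+$ and an unsatisfiable $\chi^-$, and the other picks $B$ and gains $B(\chi^+)-B(\chi^-)$. If the value is at most $1/m$, take the two marginals of an optimal strategy of the first player. Otherwise some random circuit accepts every satisfiable formula with probability greater by $1/m$ than for any unsatisfiable one. By Hoeffding's inequality and a union bound over the $2^m$ inputs, some sample of $O(m^3)$ circuits estimates all these probabilities with error less than $1/(2m)$. Comparing the number of accepting circuits with a threshold decides satisfiability in size $O(m^{i+3})$, a contradiction.
\end{proof}

Assume that $\NP\not\subseteq\coNP/\poly$. For every $i$ there are infinitely many lengths $m$ with both of the following properties:
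\begin{itemize}
\item some unsatisfiable formula $\psi$ of length $m$ is outside $U_1\cup\dots\cup U_i$;
\item no circuit of size $m^{i+4}$ decides satisfiability at length $m$.
\end{itemize}
Otherwise, at every large length, unsatisfiability would be recognized either by the nondeterministic machine for $U_1\cup\dots\cup U_i$ or by a circuit of size $m^{i+4}$. The advice could say which case holds and supply the circuit. This would give $\coNP\subseteq\NP/\poly$, contrary to the assumption.

For each $i$ pick such a length $m=m_i$, large enough for Lemma~\ref{minimax} and with $m_1<m_2<\cdots$. Take the corresponding $\psi$, $\mathcal D^+$ and $\mathcal D^-$. The distribution $\mathcal F_i$ is defined as follows. Choose a uniformly random mode $\sigma^*$. Independently draw $\chi_{\sigma^*}$ from $\mathcal D^+$ and all other $\chi_\sigma$ from $\mathcal D^-$, and build $F$. By Lemma~\ref{modes}, $F$ is satisfiable and all its satisfying assignments have mode $\sigma^*$. They therefore contain the literals frozen by $\sigma^*$, and so
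\begin{equation}\label{wrong}
F[\rho]\text{ is unsatisfiable whenever }\sigma^*\notin\Omega(\rho).
\end{equation}

Fix a DPLL-type algorithm with learning. Consider the following \emph{test}, which receives $F$ and $\sigma^*$. It runs the algorithm on $F$ until the first of these events:
\begin{itemize}
\item[(A)] the list of choices satisfies $|\Omega(\rho)|\le\delta|\Omega|$; the test accepts if and only if $\sigma^*\in\Omega(\rho)$;
\item[(B)] the algorithm answers ``Satisfiable''; the test accepts;
\item[(C)] the algorithm backjumps or answers ``Unsatisfiable''; the test rejects.
\end{itemize}
All earlier moves are choices, so by Lemma~\ref{light} the test stops within $N$ steps. Its running time, including the construction of $F$, is bounded by a fixed polynomial in $m$.

First suppose that $\chi_{\sigma^*}$ is also drawn from $\mathcal D^-$. Then $F$ is unsatisfiable, so (B) cannot occur. Moreover, $\sigma^*$ is independent of $F$ and of the run of the algorithm. Hence the test accepts with probability at most $\delta$.

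If we fix $\sigma^*$, the other formulas $\chi_\sigma$ and the random bits of the algorithm, the outcome of the test is a function of $\chi_{\sigma^*}$. For all large $i$ this function has a circuit of size at most $m^i$. Apply Lemma~\ref{minimax} and average over what was fixed. We see that for $F$ drawn from $\mathcal F_i$ the test accepts with probability at most $\delta+1/m\le\eps$.

We claim that whenever the test rejects, the algorithm cannot halt without deriving a light clause. In case (C), all prefixes $\rho'$ of the current list satisfy $|\Omega(\rho')|>\delta|\Omega|$, so the clause that justifies the move is light by Lemma~\ref{light}. In case (A), let $\rho^*$ be the list at that moment. The algorithm never answers ``Unsatisfiable'', because $F$ is satisfiable. By (\ref{wrong}), it cannot answer ``Satisfiable'' while its list begins with $\rho^*$. So before halting it has to backjump to a proper prefix $\rho'$ of $\rho^*$. This prefix satisfies $|\Omega(\rho')|>\delta|\Omega|$, and the justifying clause is again light.

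For all large $i$, the formula $\psi$ is outside the set $U$ of the inference rule used by the algorithm. By Lemma~\ref{long}, a derivation containing a light clause has length at least $\beta^N$. Each step adds at most $\poly(N)$ clauses, and there are no more backjumps than choices. Thus, whenever the test rejects, the algorithm makes at least $\beta^N/\poly(N)$ choices, which exceeds $(3/2-\eps)^N$ for large $N$. This completes the proof of our main result.

\begin{thm}\label{sat}
Assume that $\NP\not\subseteq\coNP/\poly$. For every $0<\eps<1/2$ there are constants $k,a$ and distributions $\mathcal F_1,\mathcal F_2,\ldots$, where $\mathcal F_i$ is supported on satisfiable formulas in $k$-CNF with $N_i\to\infty$ variables and at most $aN_i$ clauses, with the following property. For every DPLL-type algorithm with learning as on Fig.~\ref{alg} (in particular, without restarts) and all sufficiently large $i$, the algorithm makes at least $(3/2-\eps)^{N_i}$ choices with probability at least $1-\eps$. The probability is over $F\sim\mathcal F_i$ and the random bits of the algorithm.
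\end{thm}

\section{Further work}
We have shown that, unless $\NP\subseteq\coNP/\poly$, no combination of polynomial-time heuristics and learning of implied clauses saves a restart-free DPLL-type algorithm from exponential time on satisfiable formulas of linear size. If restarts were allowed at any time, an algorithm could alternate a choice and a restart while running an arbitrary SAT algorithm in its memory, and then choose the literals of the solution found. An exponential bound for that model would therefore hold for all algorithms. It would be interesting to find a natural restriction on what survives a restart under which Theorem~\ref{sat} remains true.

Our constant $k$ is large, and we have not treated formulas in 3-CNF. The map from $\psi$ and $\chi_\sigma$ to $F$ is efficient, but the hard $\psi$ and the distributions $\mathcal D^\pm$ are only shown to exist. Raising the base $3/2$ to $2$ in Theorem~\ref{unsat} would in particular give the same bound for general resolution.

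Finally, our proof needs the learned constraints to be implied clauses over the original variables. Symmetry breaking, extension variables and learned linear constraints are not covered. Neither, in Theorem~\ref{sat}, are deletions such as blocked clause elimination when they let the algorithm finish with choices that contradict the input formula. We do not know whether assumptions of polynomial hardness give exponential bounds for algorithms that combine these rules with arbitrary inference.

\end{document}
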